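# Counting best discrete least-squares approximations by first-degree splines with free knots: two lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Cromme, Kunath and Krebs approximates $\mu+2$ data by a broken line with $k$ free knots. It examines a list of position vectors and solves linear problems on segments. We prove two limits on how far such a list can be shortened. First, equidistant data can have $(c\mu/k)^{\lceil k/2\rceil}$ best approximations with different values on the data, where $c>0$ is an absolute constant. Second, every best approximation splits into "pinned" approximations, whose knots lie on data abscissae and permit no further splitting. If the second differences of the data change sign $q$ times, at most $\binom{q-k}{k}$ pinned approximations have $k$ knots. For every sign pattern we construct data on geometrically spaced abscissae which attain this number for all $k$ at once. The bounds count candidates and are not running-time bounds for arbitrary algorithms.

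*Key words*: first-degree splines, broken lines, free knots, least-squares approximation, nonuniqueness, lower bounds, Fibonacci numbers

## 1. Introduction

A knot of a broken line either coincides with a data abscissa (a data knot) or lies between two of them (an interior knot). This distinction goes back to Hudson [7]. Cromme, Kunath and Krebs [3], building on [2], turned it into a finite algorithm for global best approximations. A position vector records where the knots lie, the interior knots divide the data into segments, and a linear problem is solved on each segment. For fixed $k$ there are $\Theta(\mu^k)$ position vectors to examine.

Two ways of saving work suggest themselves. One can discard position vectors whose error is too large. One can also treat the segments separately and use the second differences of the data as a guide, as proposed in [3, Section 3].

*The first saving is limited because many position vectors can be optimal at once. The second is limited because many candidates cannot be split, and their largest possible number is determined by the inflections of the data.*

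Theorem 2.2 gives equidistant data with at least $(c\mu/k)^{\lceil k/2\rceil}$ best approximations. The examples of nonuniqueness in [3] consist of splines which agree on the data, whereas ours differ there. For approximation on an interval, Barrow, Chui, Smith and Ward [1] gave convex functions with at least two best approximations.

Theorems 3.4 and 4.1 concern pinned approximations, the pieces left when a best approximation is split as far as possible. For data with $q$ inflections their largest possible number is exactly the Fibonacci number $\mathrm{Fib}_{q+1}$. The upper bound holds for all abscissae, while the extremal data use geometrically spaced ones. For large $\mu$, all pinned approximations of suitable extremal data are also within an arbitrarily small amount of the minimal error for their number of knots.

Dynamic programming methods for knots restricted to given points [5, 9] prune their candidates by other means. Our bounds do not settle the running time of these methods.

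We now fix the notation. Let $X=(x_0,\ldots,x_{\mu+1})^t$ with $x_0<\dots<x_{\mu+1}$, and let $F=(f_0,\ldots,f_{\mu+1})^t$. Let $S^1_k$ be the continuous broken lines with at most $k$ knots, and put $V_k:=\{s(X): s\in S_k^1\}$. All norms are Euclidean.

**Definition 1.1. (Approximation problem)** A best approximation is a vector $v\in V_k$ minimizing $\|F-v\|$. Splines which agree on $X$ are thus counted once.

Best approximations exist [2]. For a vector $v$ let
$$g_i(v):=\frac{v_{i+1}-v_i}{x_{i+1}-x_i}\quad(0\le i\le\mu),\qquad \delta_i(v):=g_i(v)-g_{i-1}(v)\quad(1\le i\le\mu).$$
The data have $q$ *inflections* if $\delta_1(F),\ldots,\delta_\mu(F)$ changes sign $q$ times, zeros being ignored. A vector is *linear* if all its $\delta_i$ vanish.

Put $\varphi(t):=(t-X)_+$ and $\varphi_i:=\varphi(x_i)$. Every $v$ is the sum of a linear vector and $\sum_i\delta_i(v)\varphi_i$. The following description of $V_k$ is known in substance; compare [4, Section 4].

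**Lemma 1.2.** *We have $v\in V_k$ iff $\{i:\delta_i(v)\ne0\}$ can be partitioned into at most $k$ sets, each a singleton or a pair $\{i,i+1\}$ with $\delta_i(v)\delta_{i+1}(v)>0$.*

**Proof.** For $t\in[x_i,x_{i+1}]$ the vector $\varphi(t)$ runs through the convex combinations of $\varphi_i$ and $\varphi_{i+1}$. So each set can be realized by one knot. Conversely, assign each $i$ with $\delta_i(v)\neq0$ to a knot whose contribution to $\delta_i(v)$ has the same sign. A knot receives at most two indices, and these are adjacent and of equal sign. $\square$

## 2. The basic construction and the number of best approximations

We first construct data with many best approximations from $V_1$, and then join copies of them. The *gain* of an approximation $v$ to a vector $W$ is $\|W\|^2-\|W-v\|^2$.

**Lemma 2.1.** *There are constants $c_0>0$ and $n_0\ge3$ with the following property. For $n\ge n_0$ and the abscissae $0,1,\ldots,n+1$ there is a vector $W$, orthogonal to the linear vectors, such that:*

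*(a) $\|W\|^2\le 3/2$.*

*(b) The largest gain in $V_1$ is $1$. It is attained by at least $c_0n$ vectors, each with a single data knot.*

*(c) A vector $v$ with $\delta_2(v)=\dots=\delta_{n-1}(v)=0$ has gain at most $1/2$.*

**Proof.** Let $\psi_t$ be the component of $\varphi(t)$ orthogonal to the linear vectors. Put $N_t:=\|\psi_t\|$ and $u_t:=\psi_t/N_t$ for $0<t<n+1$.

We may prescribe the numbers $\omega_i:=\langle W,\psi_i\rangle$, $1\le i\le n$, freely. With $\omega_0=\omega_{n+1}=0$ we then have
$$W_0=\omega_1,\qquad W_i=\omega_{i+1}-2\omega_i+\omega_{i-1}\quad(1\le i\le n),\qquad W_{n+1}=\omega_n .$$
The function $\omega(t):=\langle W,\psi_t\rangle$ interpolates the $\omega_i$ linearly, and the largest gain in $V_1$ is $\max_t\omega(t)^2/N_t^2$.

For $c_0\le1/8$ let $p:=\lfloor n/2\rfloor$, $p':=p+2\lfloor c_0n\rfloor$ and $J:=\{p,p+2,\ldots,p'\}$. Define
$$\omega_i:=\begin{cases}\langle u_p,\psi_i\rangle,& i<p,\\ N_i,& i\in J,\\ \min\{\langle u_{i-1},\psi_i\rangle,\langle u_{i+1},\psi_i\rangle\},& p<i<p',\ i\notin J,\\ \langle u_{p'},\psi_i\rangle,& i>p'.\end{cases}$$

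In the following estimates $p-1\le i,l\le p'+1$, and the implied constants are absolute. The Riemann sums $N_i^2/n^3$ converge uniformly to the squared $L_2[0,1]$-distance of $(t-x)_+$ from the linear functions, where $t=i/n$. Hence $N_i=\Theta(n^{3/2})$.

The entries of $\psi_i$ are $O(n)$, so those of $u_i$ are $O(n^{-1/2})$. From $\|\psi_i-\psi_l\|\le|i-l|\sqrt{n+2}$ we obtain $\|u_i-u_l\|=O(|i-l|/n)$. Therefore, for $j\in J$ and $|j-l|\le2$,
$$\langle u_j,\psi_l\rangle=N_l-\tfrac12N_l\|u_l-u_j\|^2=N_l+O(n^{-1/2}).$$
In particular $\omega_l=N_l+O(n^{-1/2})>0$ for large $n$.

(a) Let $p\le i\le p'$ and choose $j\in J$ with $|i-j|\le1$. The last estimate gives
$$W_i=\langle u_j,\psi_{i+1}-2\psi_i+\psi_{i-1}\rangle+O(n^{-1/2})=(u_j)_i+O(n^{-1/2})=O(n^{-1/2}).$$
To the left of $p$ the vector $W$ agrees with $u_p$, and to the right of $p'$ it agrees with $u_{p'}$. Thus $\|W-u_p\|=O(\sqrt{|J|/n})$. This is at most $1/5$ if $c_0$ is small and $n$ is large.

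(b) For $t\le p$ we have $\omega(t)=\langle u_p,\psi_t\rangle$, so $|\omega(t)|\le N_t$. The same holds for $t\ge p'$. Every unit interval between $p$ and $p'$ has an endpoint $j\in J$, and on this interval $0\le\omega(t)\le\langle u_j,\psi_t\rangle\le N_t$. So the largest gain is $1$, and every $u_j$ with $j\in J$ attains it.

(c) The gain is at most the squared norm of the projection of $W$ onto the span of $\psi_1$ and $\psi_n$. These two vectors differ from the first and last coordinate vectors by $O(n^{-1/2})$ in norm. Since $W_0$ and $W_{n+1}$ are $O(n^{-1/2})$, the gain is $O(1/n)$. $\square$

**Theorem 2.2.** *There is an absolute constant $c>0$ such that for all $k\ge1$ and $\mu\ge k+1$ there are data on $\mu+2$ equidistant abscissae with at least $(c\mu/k)^{\lceil k/2\rceil}$ best approximations from $V_k$.*

**Proof.** For small $c$ the claim is trivial unless $\mu/k\ge n_0+3$, which we now assume. Put $m:=\lceil k/2\rceil$ and $h:=\lfloor k/2\rfloor$. Divide the abscissae into $h+1$ consecutive groups, each with $n+2$ points for some $n\ge\max\{n_0,\mu/(2k)\}$.

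Let $W$ be the vector of Lemma 2.1 on each of the first $m$ groups, and zero on the remaining group if there is one. Let $z$ be the values of a broken line whose slope increases by $1$ at the midpoint of each of the $h$ gaps between groups. We take
$$F:=z+\eta W$$
with small $\eta>0$. The two indices bordering a gap form a *junction*. Both have $\delta_i(z)>0$.

Choose one of the optimal $u_j$ in each of the first $m$ groups, and add $\eta$ times it to $z$ on that group. For small $\eta$ the differences at the junctions remain positive, so the result lies in $V_{h+m}=V_k$ by Lemma 1.2. This gives at least $(c_0\mu/(2k))^m$ different vectors with squared error $\eta^2(\|W\|^2-m)$. It remains to show that this error is minimal.

Let $v$ be a best approximation. Then $\|v-z\|\le2\eta\|W\|$, so $\delta_i(v)>0$ at all junctions if $\eta$ is small. In a partition according to Lemma 1.2, each junction is either one set or meets two sets. No set meets two junctions.

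For a group $G$ let $k_G$ be the number of sets consisting of inner indices of $G$. Let $l_G\in\{0,1,2\}$ be the number of junctions at its ends which meet two sets. Counting the sets gives
$$\sum_G\Big(k_G+\frac{l_G}{2}\Big)\le k-h=m .$$

On $G$, the gain of $(v-z)/\eta$ as an approximation to $W$ is at most $k_G+l_G/2$:

- If $k_G=l_G=0$, the vector is linear on $G$ and its gain is at most $0$.
- If $k_G=0<l_G$, use Lemma 2.1 (c).
- If $k_G=1$ and $l_G=0$, use (b).
- In all other cases $k_G+l_G/2\ge3/2$, and (a) applies.

Hence the total gain is at most $m$. $\square$

**Conclusion 2.3.** The vectors just constructed have different position vectors. Any variant of the algorithm in [3] which retains the position vectors of all best approximations must therefore retain at least $(c\mu/k)^{\lceil k/2\rceil}$ of them in the worst case. For fixed $k$ this is at least of the order of the square root of the original list. For $k=\lfloor c\mu/3\rfloor$ it is exponential in $\mu$.

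## 3. Pinned approximations and the second lower bound

The solutions in Theorem 2.2 arise from independent choices on the segments, so they can be stored compactly. We next count the candidates for which this is impossible.

For an approximation $v$ with residual $r:=F-v$ put
$$P_i:=\sum_{l\le i}r_l,\qquad R_i:=\langle r,\varphi_i\rangle,\qquad\text{so that}\quad R_{i+1}-R_i=(x_{i+1}-x_i)P_i .$$
Such repeated sums are familiar from convex regression [6]. For $T\subset\{1,\ldots,\mu\}$ let $s_T$ be the least-squares approximation with the fixed knots $x_i$, $i\in T$. Its normal equations are $P_{\mu+1}=0$ and $R_i=0$ for $i\in T\cup\{0,\mu+1\}$.

**Definition 3.1.** The approximation $s_T$ is *pinned* if
$$\delta_i(s_T)R_{i-1}<0\quad\text{and}\quad\delta_i(s_T)R_{i+1}<0\qquad\text{for all } i\in T .$$
The regression line ($T=\emptyset$) counts as pinned, as does the exact fit to a single data point.

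The inequalities say that moving a knot in either direction increases the error to first order. They force the elements of $T$ to be nonadjacent and different from $1$ and $\mu$.

A pinned knot cannot be a segment boundary. Indeed $P_{i-1}\neq0\ne P_i$, so whichever side receives $x_i$, neither side carries a least-squares fit to its own data.

For example, take $X=(0,1,2,3,4)$ and $F=(5,5,-2,5,5)$. The spline $3|x-2|$ is pinned, with $R=(0,-1,0,-1,0)$.

**Lemma 3.2.** *Let $v$ be a best approximation from $V_k$. Cut the data between $x_i$ and $x_{i+1}$ whenever $R_i=R_{i+1}=0$. Then $v$ is a pinned approximation to each of the resulting groups of data.*

**Proof.** Adding a linear vector or slightly changing a nonzero $\delta_i(v)$ does not leave $V_k$. So $r$ is orthogonal to the linear vectors, and $R_i=0$ whenever $\delta_i(v)\ne0$. At a cut we also have $P_i=0$. Hence the sums $P$ and $R$ formed within a group agree with the global ones, and the normal equations of the group hold.

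Let $i$ be an inner index of a group with $\delta_i(v)\neq0$. There is no cut next to $i$, so $R_{i\pm1}\ne0$. It follows that $1\le i\pm1\le\mu$ and $\delta_{i\pm1}(v)=0$. Thus $\{i\}$ is a singleton in Lemma 1.2, and $v+\eta\,\delta_i(v)\varphi_{i\pm1}\in V_k$ for $\eta>0$. Optimality gives $\delta_i(v)R_{i\pm1}\le0$, and the inequality is strict. $\square$

**Lemma 3.3.** *A pinned $s=s_T$ with $|T|=k$ is a strict local best approximation from $V_k$. For small $\eta>0$ it is the only best approximation to $s+\eta(F-s)$.*

**Proof.** Let $v\in V_k$ be close to $s$. Then $\delta_i(v)\delta_i(s)>0$ for $i\in T$, and each set of the partition for $v$ contains exactly one element of $T$. So any other nonzero $\delta_l(v)$ is adjacent to some $i\in T$ and has the sign of $\delta_i(s)$. Therefore
$$\langle r,v-s\rangle=\sum_{l\notin T}R_l\,\delta_l(v)\le0,$$
and $\|s+\eta r-v\|^2\ge\|\eta r\|^2+\|v-s\|^2$ for every $\eta>0$. Taking $\eta=1$ proves the first claim. The second follows because best approximations to $s+\eta r$ lie within $2\eta\|r\|$ of $s$. $\square$

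Call $H\subset\{1,\ldots,q-1\}$ *admissible* if it contains no two consecutive numbers. There are $\binom{q-k}{k}$ admissible sets with $k\le q/2$ elements, and $\mathrm{Fib}_{q+1}$ in all, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Theorem 3.4.**

*(a) Prescribe a sign vector in $\{+,-\}^\mu$ with maximal runs of equal sign $A_0,\ldots,A_q$, and choose $\tau_h\in A_h$ for each $h$. For all large $\lambda$ there are data on $x_i=\lambda^i$, with the prescribed signs of $\delta_i(F)$, such that $s_T$ is pinned for every set $T=\{\tau_h:h\in H\}$ with $H$ admissible.*

*(b) For every $q$ and $\varepsilon>0$ one can choose $\mu$ and such data with the following additional property. For $1\le k\le q/2$, the minimal squared error in $V_k$ and the squared errors of all these $s_T$ with $|T|=k$ lie within $\varepsilon$ of $q+1-k$.*

**Proof.** Put $n:=\mu+1$ and $\chi_t:=\varphi_t/x_t$ for $t=1,\ldots,n$. As $\lambda\to\infty$, the vector $\chi_t$ tends to the indicator of $\{l:l<t\}$. These limits and the constant vector are linearly independent. So for $F=\sum_{t=1}^{\mu}w_t\chi_t$ all fixed-knot fits depend continuously on $w$ and $1/\lambda$, including at $1/\lambda=0$.

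The sign of $\delta_t(F)$ is that of $w_t$. It therefore suffices to verify strict inequalities in the limit, with $w_t$ of the prescribed sign at the $\tau_h$ and zero elsewhere. The zero coefficients can afterwards be given small values of the prescribed signs.

In the limit the last data point is fitted exactly. The coordinates $l=0,\ldots,n-1$ are fitted by a step function, which may jump between $t-1$ and $t$ for $t\in T$.

(a) Let $\sigma_h$ be the sign on $A_h$, and let $E(t):=\sqrt{t(n-t)/n}$. Let $Y$ be the polygon through
$$(0,0),\quad(\tau_0,\sigma_0E(\tau_0)),\ \ldots,\ (\tau_q,\sigma_qE(\tau_q)),\quad(n,0).$$
Put $w_t:=2Y(t)-Y(t-1)-Y(t+1)$. This has sign $\sigma_h$ at $\tau_h$ and vanishes elsewhere. Up to an additive constant, the limiting data are $f_l=Y(l+1)-Y(l)$.

Let $L$ be the polygon interpolating $Y$ on $T\cup\{0,n\}$. The limiting fit consists of block means, which are the slopes of $L$. Hence the coefficient of $\chi_t$ in the fit is $2L(t)-L(t-1)-L(t+1)$, and $R_t/x_t$ tends to $Y(t)-L(t)$.

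Let $h\in H$, say with $\sigma_h=+$. All vertices of $L$ lie in the strictly convex region $|y|\le E(t)$.

- The vertex at $\tau_h$ lies on the upper boundary, hence strictly above the chord joining its two neighbors. So the coefficient of $\chi_{\tau_h}$ is positive.
- The points $\tau_{h\pm1}$ are not nodes of $L$, because $H$ is admissible. So $L(\tau_{h\pm1})>-E(\tau_{h\pm1})=Y(\tau_{h\pm1})$. Since $Y-L$ vanishes at $\tau_h$ and is linear between $\tau_h$ and $\tau_{h\pm1}$, it is negative at $\tau_h\pm1$.

These are the inequalities of Definition 3.1.

(b) Take $\tau_h:=M^{h+1}$ and $n:=M^{q+2}$, where $M$ is a power of $4$, and let $M\to\infty$. Consider the sum of the squared slopes of $Y$ or $L$ over all unit intervals. An edge whose right end is some $\tau_h$ contributes $1+o(1)$, and the last edge contributes $o(1)$. By orthogonality, the limiting squared error of $s_T$ is $q+1-|T|+o(1)$.

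For the lower bound put $I_h:=\{t:\tau_h/\sqrt M<t\le\tau_h\sqrt M/2\}$. A set from Lemma 1.2 meets at most one $I_h$. So every $v\in V_k$ lies in one of finitely many fixed-knot spaces, each of which has no knot in at least $q+1-k$ of the $I_h$.

For such an $h$, the limiting fit is constant on $\tau_h/\sqrt M\le l\le\tau_h\sqrt M/2$. There the data take a value $y$ with $y^2\tau_h\to1$ at $(1+o(1))\tau_h$ points. At the remaining points, whose number divided by $\tau_h$ tends to infinity, they take a value $o(y)$. The best constant thus has squared error $1+o(1)$. These ranges are disjoint, so the total is at least $q+1-k-o(1)$. Fix $M$ large, and then $\lambda$ large. $\square$

**Conclusion 3.5.** For large $\lambda$, choose one index from each of the runs $A_1,A_3,\ldots$ with odd number less than $q$. By Theorem 3.4 and Lemma 3.3, every such choice is the knot set of the unique best approximation with $\lfloor q/2\rfloor$ knots for some data with the prescribed signs. For runs of nearly equal length there are at least $\lfloor\mu/(q+1)\rfloor^{\lfloor q/2\rfloor}$ such sets. None can be excluded from the abscissae and the signs of the second differences alone.

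## 4. Sharpness of the second bound

**Theorem 4.1.** *For arbitrary abscissae and data with $q$ inflections there are at most $\binom{q-k}{k}$ pinned approximations with $k\le q/2$ knots, and none with more knots. Together with Theorem 3.4, the largest possible total is exactly $\mathrm{Fib}_{q+1}$.*

We attach an admissible set of labels to each pinned approximation, and then show that the labels determine it.

Write $g_l:=g_l(F)$. Call a knot $i$ *convex* if $\delta_i(s)>0$ and *concave* otherwise. Statements about convex knots hold for concave ones with all signs reversed. The knots together with $0$ and $\mu+1$ are called *nodes*. At a convex pinned knot,
$$R_i=0,\qquad P_{i-1}>0>P_i,\qquad r_i<0 .$$

**Lemma 4.2.** *Let $i$ be a convex knot of a pinned $s$, with neighboring nodes $i^-$, $i^+$ and adjacent slopes $m<\bar m$. Let $\alpha$ be the last index before $i$, and $\beta$ the first after $i$, with positive residual. Then $i^-<\alpha$ and $\beta<i^+$, and:*

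*(a) $P_l>0$ and $R_l<0$ for $\alpha\le l<i$, and $P_l<0$ for $i\le l<\beta$.*

*(b) There are indices $\gamma<\alpha$ and $\kappa\ge\beta$ with $g_\gamma>m>g_\alpha$ and $g_{\beta-1}>\bar m>g_\kappa$.*

*(c) Suppose $i^+$ is a knot, with corresponding index $\alpha^+$. If it is convex, we may take $\kappa=\alpha^+$. If it is concave, we may take $\kappa<\alpha^+$, and $g_{\alpha^+}>\bar m$.*

**Proof.** Since $R$ vanishes at $i^-$ and $i$, and $P_{i-1}>0$, there is an $l\in[i^-,i)$ with $P_l<0$. So $\alpha$ exists and $\alpha>l$.

There is a negative residual in $[i^-,l]$. This is $r_{i^-}$ if $i^-$ is convex. Otherwise it follows from $i^-=0$ or from $P_{i^-}>0$. The difference $r_{j+1}-r_j$ has the sign of $g_j$ minus the slope of $s$ on $[x_j,x_{j+1}]$. This yields $\gamma$, and $r_\alpha>0\ge r_{\alpha+1}$ yields $g_\alpha<m$.

On the right there is likewise an $l\in(i,i^+)$ with $P_l>0$. So $\beta\le l$ and $g_{\beta-1}>\bar m$. A negative residual follows at some $j\in(l,i^+]$: use $r_{i^+}<0$, $P_{\mu+1}=0$ or $P_{i^+-1}<0$ according as $i^+$ is convex, the endpoint or concave. This yields $\kappa\in[\beta,j)$.

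For convex $i^+$ we have $\alpha^+\ge\beta$ and $g_{\alpha^+}<\bar m$. For concave $i^+$ we have $j\le\alpha^+$ and $g_{\alpha^+}>\bar m$. This proves (b) and (c). Part (a) follows from the choice of $\alpha$ and $\beta$. $\square$

Choose $0=p_0<\dots<p_{q+1}=\mu$ such that $(g_l)$ is monotone on each stretch $[p_h,p_{h+1}]$, alternately rising and falling in the weak sense. A convex knot receives the *label* $h$ if $[p_{h-1},p_h]$ is the last falling stretch with $p_{h-1}<\alpha$. Such a stretch exists because $g_\gamma>g_\alpha$. For concave knots use rising stretches.

The index $\alpha$ then lies in the *range* $[p_{h-1},p_{h+1}]$ of the label, truncated at $\mu$ if necessary. Within the range of a convex label the slopes first fall and then rise, so
$$g_{j_2}\le\max\{g_{j_1},g_{j_3}\}\qquad\text{for } j_1<j_2<j_3 . \tag{4.3}$$

**Lemma 4.4.** *The labels of successive knots increase and form an admissible set.*

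**Proof.** Consider a convex knot with label $h\ge1$. The triple $\alpha<\beta-1<\kappa$ violates (4.3), so $\kappa$ lies beyond the range. Thus $h+1\le q$ and $\kappa>p_{h+1}$.

If the next knot is convex, then $\alpha^+=\kappa>p_{h+1}$, and its label is at least $h+2$. If it is concave, then $g_\kappa<g_{\alpha^+}$ forces $\alpha^+>p_{h+2}$, and its label is at least $h+3$. $\square$

**Proof of Theorem 4.1.** By Lemma 4.4 it suffices to show that pinned approximations $s,s'$ with the same labels coincide. We may assume $k\ge1$. Their $\nu$-th knots $i_\nu,i_\nu'$ are both convex or both concave. Primes refer to $s'$.

Put $e:=s'-s=r-r'$, let $\theta_i:=g_i(e)$, and consider
$$Z_i:=\big(R_i-R_i',\ \ P_{i-1}-P_{i-1}',\ \ e_i,\ \ \theta_{i-1}\big).$$
One passes from $Z_i$ to $Z_{i+1}$ in three steps:

1. Add the third entry to the second.
2. Replace $\theta_{i-1}$ by $\theta_i$. This matters only at a knot of $s$ or $s'$.
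3. Add $x_{i+1}-x_i$ times the second entry to the first, and the same multiple of the fourth to the third.

Call a vector *good* if it or its negative has one of the sign patterns
$$(+,+,+,*),\quad(+,+,*,-),\quad(+,*,-,-),\quad(*,-,-,-),$$
where $*$ is arbitrary. Adding a positive multiple of an entry to its left neighbor preserves goodness, so steps 1 and 3 do. This is the classical variation-diminishing argument [8]. The work lies in step 2.

Let $w_\nu:=\min\{i_\nu,i_\nu'\}$, where $i_0=i_0'=0$ and $i_{k+1}=i_{k+1}'=\mu+1$. We prove the following by induction for $\nu=1,\ldots,k+1$:

*We have $w_\nu>\max\{i_{\nu-1},i_{\nu-1}'\}$, and either $e$ vanishes up to $w_\nu$ or $Z_{w_\nu}$ is good.*

This proves the theorem. Indeed, step 1 turns $Z_{\mu+1}$ into a vector beginning with two zeros, which is not good. So $e=0$.

**Induction basis.** We have $w_1\ge2$, and $e$ is linear up to $w_1$. Suppose it does not vanish there, and assume $\theta_0\ge0$ by symmetry.

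If $\theta_0=0$, then $Z_2$ has the pattern $\pm(+,+,+,0)$. If $\theta_0>0$, the pattern is $(*,+,+,+)$, $(-,0,+,+)$ or $(-,-,*,+)$, according as $e_0+e_1$ is positive, zero or negative. So $Z_2$ is good, and hence so is $Z_{w_1}$.

**Induction step.** By symmetry let the knots $i:=i_\nu$ and $i':=i_\nu'$ be convex, with $i'\le i$.

**Case 1:** $i'=i$. The first entry of $Z_i$ is zero. If $Z_i$ is good, its pattern is $\pm(0,+,+,+)$. Then $Z_{i+1}$ has the pattern $\pm(+,+,+,*)$ or $\pm(+,+,*,-)$.

If $e$ vanishes up to $i$, then either it vanishes up to $w_{\nu+1}$, or $Z_{i+2}$ has the pattern $\pm(+,+,+,+)$. Since $w_{\nu+1}\ge i+2$, the claim follows.

**Case 2:** $i'<i$. By the induction hypothesis, $s$ has slope $m$ on $[x_{i'-1},x_i]$. The indices $\alpha$ and $\alpha'$ lie in the same range.

**Assertion 4.5.** *We have $e_{i'}>0$ or $m'>m$. If $\alpha\le i'$, then $e_{i'}>0$.*

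Suppose $\alpha\le i'$. Lemma 4.2 (a) gives $R_{i'}-R_{i'}'<0$ and $P_{i'}-P_{i'}'>0$. So $e$ does not vanish up to $i'$, and $Z_{i'}$ is good. After step 1 its pattern must be $(-,+,+,+)$.

If $i'<\alpha$ and $r_{i'}\ge0$, then $e_{i'}=r_{i'}-r_{i'}'>0$. If $i'<\alpha$ and $r_{i'}<0$, there is a $j\in[i',\alpha)$ with $g_j>m>g_\alpha$. Applying (4.3) to $\alpha'<j<\alpha$ gives $m<g_j\le g_{\alpha'}<m'$. This proves the assertion.

In particular $Z_{i'}$ is good. Step 2 at $i'$ increases the fourth entry, whose old value is $m'-m$. If $m'>m$, no sign changes. Otherwise $e_{i'}>0$, and a good vector with positive third and nonpositive fourth entry begins with $(+,+,+)$. Goodness is preserved in both cases.

**Assertion 4.6.** *If $\bar m'\ge m$, then $\beta'>i$.*

Assume $\beta'\le i$. The slope $g_{\beta'-1}>\bar m'$ exceeds both $g_{\alpha'}$ and $g_\alpha$. By (4.3), $\beta'-1>\alpha$. So $r_{\beta'}\le0<r_{\beta'}'$, that is, $e_{\beta'}<0$.

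Between $i'$ and $\beta'$ the slope of $e$ is $\bar m'-m\ge0$, so $e<0$ throughout. If $\alpha\le i'$, this contradicts Assertion 4.5. If $i'<\alpha$, it contradicts $r_\alpha>0\ge r_\alpha'$.

**Assertion 4.7.** *We have $i_{\nu+1}'>i$.*

This is clear for $\nu=k$. Otherwise assume $i_{\nu+1}'\le i$. Then the indices $(\alpha')^+<\beta-1<\kappa\le\alpha^+$ all lie in the range of the next label.

If that label is concave, the triple $\beta-1<\kappa<\alpha^+$ violates the reversed form of (4.3). If it is convex, (4.3) gives
$$m<\bar m<g_{\beta-1}\le g_{(\alpha')^+}<\bar m'.$$
Assertion 4.6 then yields $i<\beta'<i_{\nu+1}'$, a contradiction.

So there is no knot between $i'$ and $i$, and $Z_i$ is good. Step 2 at $i$ lowers the fourth entry from $\bar m'-m$ to $\bar m'-\bar m$. If $\bar m'<m$, no sign changes.

If $\bar m'\ge m$, Assertion 4.6 and Lemma 4.2 (a) give $P_l'<0$ for $i'\le l\le i$, and hence $R_i'<0$. The first two entries of $Z_i$ are therefore positive, and the fourth is nonnegative. Goodness forces the third to be positive, so steps 1 and 2 produce the pattern $(+,+,+,*)$.

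In both cases the vector stays good up to $w_{\nu+1}>i$. This completes the induction. $\square$

**Conclusion 4.8.** The groups in Lemma 3.2 together have at most $q$ inflections. So a best approximation has at most $\lfloor q/2\rfloor$ knots at inner indices of its groups, whatever $k$ is. Conclusion 3.5 shows that this number occurs. For convex or sigmoidal data ($q\le1$), every best approximation consists of the regression lines of consecutive groups.

## 5. Examples and applications

**Example 5.1.** For $k=1$ and arbitrary abscissae there are data with $\mu$ best approximations. Let $\psi_i$ be the component of $\varphi_i$ orthogonal to the linear vectors, and choose $F$ orthogonal to them with $\langle F,\psi_i\rangle=(-1)^i\|\psi_i\|$. By the triangle inequality, $|\langle F,\psi\rangle|\le\|\psi\|$ for every convex combination $\psi$ of $\psi_i$ and $\psi_{i+1}$. So each of $x_1,\ldots,x_\mu$ is the knot of a best approximation.

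**Example 5.2.** In [3, Example 4.3], 21 equidistant values of $x^2$ are approximated with $k=5$. The regression line of $L$ consecutive points has squared error proportional to $L(L^2-1)(L^2-4)$. The best divisions into six blocks therefore consist of three blocks of three points and three blocks of four. In any order, neighboring lines meet in the gap between their blocks, at one third, one half or two thirds of its length. The spline shown in [3] is thus one of exactly $\binom63=20$ best approximations.

**Example 5.3.** The medical data of [3, Example 4.6] have $\mu=18$. The signs of their second differences form runs of lengths $1,3,1,6,3,1,1,1,1$, so $q=8$. Of the 153 pairs of data knots, at most $\binom62=15$ give a pinned approximation. Of all $2^{18}$ sets of data knots, at most 34 do.

We have not shown that the exponent $\lceil k/2\rceil$ in Theorem 2.2 is optimal for $k\ge2$. We also do not know whether the bound of Theorem 4.1 is attained on equidistant abscissae for all $q$.
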